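# On the hidden convexity of obstacle problems: necessary and sufficient conditions and applications to elastic contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the solution operator of a unilateral obstacle problem for a linear, coercive operator is convex with respect to a cone that is not prescribed in advance. Under elliptic regularity assumptions, and for cones whose dual has an interior point in $C^\infty$, this happens if and only if the adjoint operator is a quotient of two operators of Lévy type and the numerator has a positive strict supersolution. For coercive Fourier multipliers of positive order on the torus, every closed convex cone other than the whole space is admitted, and the criterion is that the symbol be a quotient of two negative definite functions. Two consequences point in opposite directions. The Signorini problem for a periodic, isotropic elastic layer on a frictionless base is convex with respect to a non-standard order at every thickness, although pointwise convexity fails for thin layers. For clamped plates, no non-zero linear $L^2$-observation of the state is convex in the load.

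## 1 Introduction

An optimal control problem governed by a variational inequality (abbr.: VI) is in general neither smooth nor convex. Tracking problems can have several global solutions [CH22], and global optimality of a stationary point is known only under additional conditions, see, e.g., [ADH20, CW21]. Hintermüller and Stengl [HS21] asked for structural conditions under which the reduced problem is convex all the same. Their answer rests on the convexity of the solution operator with respect to a cone $K$. For obstacle problems they obtain this property, for the natural order, when the operator is T-monotone, i.e., when a comparison principle holds. The same pointwise convexity yields Newton differentiability [CW23].

This leaves open how far the approach reaches. Plates and elastic bodies have no comparison principle in general. But the cone $K$ need not be the cone of non-negative functions, so the failure of that principle decides nothing. We therefore ask for which operators $A$ there is *some* cone that makes the solution operator $S$ convex. For linear, coercive $A$ and an obstacle in the energy space we prove the following.

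1. Under the regularity Assumption 4, $S$ is $K$-convex for a cone whose dual has an interior point in $C^\infty$ if and only if $L_1A^*\rho=L_2$ for two operators $L_1,L_2$ of Lévy type, where $L_2$ has a positive strict supersolution (Theorem 6). The weight $\rho$ encodes the boundary condition. The usual maximum principle is the case $L_1=I$.
2. For a coercive Fourier multiplier of positive order on the torus with symbol $a$, the operator $S$ is $K$-convex for some cone other than the whole space if and only if $a\psi_1=\psi_2$ with negative definite functions $\psi_1\not\equiv0$ and $\psi_2$ (Theorem 9).
3. For elliptic differential operators of order greater than two with smooth coefficients and Dirichlet conditions, no non-zero linear $L^2$-observation is convex. No Tikhonov parameter then makes the tracking functional convex, if the obstacle is regular and differs from the target (Corollary 13).
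4. For a periodic, isotropic elastic layer on a frictionless base, $S$ is convex with respect to an explicit order cone, and the contact problem is equivalent to a linear program (Theorem 14). For thin layers, $S$ is neither pointwise convex nor pointwise isotone.

The closest earlier results concern matrices. Mangasarian [Man76] found that a linear complementarity problem can be solved as a linear program if its matrix is a suitable quotient of two Z-matrices, and Cottle and Pang [CP78] explained this by least elements. Pang and Chandrasekaran [PC85] and Morris and Lawrence [ML89] showed that a P-matrix has a so-called $n$-step vector exactly when its transpose is such a *hidden Minkowski matrix*. Our Theorem 6 is a function space counterpart of that equivalence, and we borrow its terminology. In infinite dimensions, least-element theorems are known under order hypotheses on the operator [Rid81, BD89]. The link between isotonicity and subadditivity of projections onto cones is studied in [Ném12].

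The finite-dimensional theory works with single coordinates of the active set, which have no analogue in a Sobolev space. We replace them by a separation argument (Theorem 2) and an estimate near a point where adjoint state and multiplier vanish together (Lemma 7).

Section 2 fixes the setting. Section 3 describes convex observations by adjoint equations, and Section 4 contains the structure theorem. Translation-invariant operators and the restrictions on the order are treated in Section 5, and linear elasticity in Section 6. One computation is deferred to the appendix.

## 2 Notation and preliminaries

Let $X$ be a compact, smooth Riemannian manifold of dimension $d\ge1$, with or without boundary, and let $X^\circ$ be its interior. Examples are the closure of a smooth bounded domain, the surface of a body, and the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. The space $C^\infty(X)$ carries its usual Fréchet topology. We write $f^\pm=\max(\pm f,0)$, and $c,c',c_0$ denote positive constants.

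Let $V$ be a real Hilbert space that is compactly embedded in $L^2(X)$ and contains $C_c^\infty(X^\circ)$ as a dense subspace. We identify $V\subseteq L^2(X)\subseteq V^*$. A *cone* is always non-empty, closed and convex, and it is an *order cone* if $K\cap(-K)=\{0\}$. Its dual is $K^+=\{p\in V^*:\langle p,y\rangle\ge0\text{ for all }y\in K\}$.

Let $A\in\mathcal L(V,V^*)$ satisfy $\langle Ay,y\rangle\ge c_A\|y\|_V^2$ with $c_A>0$, and put $C:=\{y\in V:y\ge0\text{ a.e.}\}$. Given $w\in V^*$, seek $y$ such that
$$y\in C,\qquad Ay-w\in C^+,\qquad\langle Ay-w,y\rangle=0.\tag{VI}$$
The solution operator $S:V^*\to V$ is well defined, Lipschitz continuous and positively homogeneous. For an obstacle $y_0\in V$ the solution operator is $S_{y_0}(w)=y_0+S(w-Ay_0)$, so it suffices to study $S$.

**Definition 1.** The operator $S$ is *$K$-convex* if
$$tS(w_1)+(1-t)S(w_0)-S(tw_1+(1-t)w_0)\in K$$
for all $w_0,w_1\in V^*$ and $t\in(0,1)$. The cone of *convex observations* is
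$$\mathcal P:=\{p\in V^*:\ w\mapsto\langle p,S(w)\rangle\text{ is convex}\}.$$
A cone $K\subseteq V$ is called *well-based* if $K^+$ contains a non-empty open subset of $C^\infty(X)$.

By the bipolar theorem, $S$ is $K$-convex if and only if $K^+\subseteq\mathcal P$ (cf. [HS21, Lemma 3]). Every well-based cone is an order cone, and the natural cone $C$ is well-based.

For $m\in L^\infty(X)$ with $m\ge0$, coercivity gives
$$\|(A^*+m)^{-1}f\|_V\le c_A^{-1}\|f\|_{V^*},\tag{1}$$
with a constant that does not depend on $m$.

## 3 Convex observations of the solution operator

We first express the convexity of an observation by linear equations. No regularity is needed for this.

**Theorem 2.** *For $p\in V^*$ put $q_m:=(A^*+m)^{-1}p$. The following statements are equivalent.*

(i) *$p\in\mathcal P$.*

(ii) *For every $w\in V^*$, $S(w)$ minimizes $\langle p,\cdot\rangle$ over $F(w):=\{y\in C:Ay-w\in C^+\}$.*

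(iii) *$q_m\ge0$ for all non-negative $m\in L^\infty(X)$.*

(iv) *$q_m\ge0$ for all non-negative $m\in C_c^\infty(X^\circ)$.*

*In this case $\langle p,S(w)\rangle=\sup\{\langle w,q_m\rangle:0\le m\in L^\infty(X)\}$.*

*Proof.* Write $J(w):=\langle p,S(w)\rangle$. Under (i), $J$ is sublinear and Lipschitz continuous.

(i) ⇔ (ii). For $y\in F(w)$ we have $S(Ay)=y$ and $S(w-Ay)=0$. Hence (i) gives $J(w)\le J(Ay)+J(w-Ay)=\langle p,y\rangle$. The converse holds because $tS(w_1)+(1-t)S(w_0)\in F(tw_1+(1-t)w_0)$.

(i) ⇒ (iii). The set $M:=\partial J(0)\subseteq V$ is convex and weakly compact, and $J(w)=\max_{q\in M}\langle w,q\rangle$. Let $y\in C$ and $\lambda\in C^+$ satisfy $\langle\lambda,y\rangle=0$. Then $S(Ay-\lambda)=y$, and so
$$J(Ay-\lambda)-\langle Ay-\lambda,q\rangle=\langle p-A^*q,y\rangle+\langle\lambda,q\rangle.\tag{2}$$
This quantity is non-negative for all $q\in M$ and zero for at least one. The choices $y=0$ and $\lambda=0$ show that $q\in C$ and $p-A^*q\in C^+$ for all $q\in M$. In particular, $p-A^*q$ acts on $C_c^\infty(X^\circ)$ as a non-negative Radon measure.

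Fix $m$ and let $\varphi\in C_c^\infty(X^\circ)$. Take $\eta\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Choose $q\in M$ for which (2) vanishes with $y=\eta(-\varphi)$ and $\lambda=\eta(\varphi)$. Then the measure $p-A^*q$ does not charge $\{\varphi<0\}$, and $q=0$ a.e. on $\{\varphi>0\}$. Consequently
$$\langle p-(A^*+m)q,\varphi\rangle\ge0.$$
Thus the support function of the convex, weakly compact set $p-(A^*+m)M$ is non-negative on a dense subset of $V$, hence everywhere. The set therefore contains $0$, which means $q_m\in M\subseteq C$.

(iii) ⇒ (i). For $\gamma>0$ let $y_\gamma$ solve the strongly monotone equation $Ay_\gamma-\gamma y_\gamma^-=w$. Testing with $y_\gamma$ bounds $y_\gamma$ in $V$ and $\gamma^{1/2}y_\gamma^-$ in $L^2(X)$. Moreover, $\langle Ay_\gamma-w,v-y_\gamma\rangle\ge0$ for $v\in C$. Hence $y_\gamma\rightharpoonup S(w)$ as $\gamma\to\infty$. For $0\le m\le\gamma$ we find
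$$\langle p,y_\gamma\rangle=\langle w,q_m\rangle+\int_X\big(my_\gamma^++(\gamma-m)y_\gamma^-\big)q_m\,dx\ge\langle w,q_m\rangle,$$
with equality for $m=\gamma\mathbb 1_{\{y_\gamma<0\}}$. Letting $\gamma\to\infty$ gives the supremum formula, and with it (i).

(iii) ⇔ (iv). Every non-negative $m\in L^\infty(X)$ is the a.e. limit of a uniformly bounded sequence of non-negative $m_n\in C_c^\infty(X^\circ)$. By (1), $q_{m_n}-q_m=(A^*+m_n)^{-1}((m-m_n)q_m)\to0$ in $V$. □

Statement (ii) is equivalent to $J(w)\le J(w')$ whenever $w'-w\in C^+$. Indeed, such $w'$ satisfy $S(w')\in F(w)$, and every $y\in F(w)$ is of this form with $w'=Ay$. For (VI), the isotonicity hypothesis of [HS21, Theorem 4] is therefore also necessary.

The cone $\mathcal P$ also governs non-linear objectives.

**Corollary 3.** *Let $y_0\in V$, and let $j:V\to\mathbb R$ and $f:L^2(X)\to\mathbb R$ be Fréchet differentiable.*

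(i) *If $f$ and $j$ are convex and $j'(y)\in\mathcal P$ for all $y\in y_0+C$, then $f+j\circ S_{y_0}$ is convex on $L^2(X)$.*

(ii) *If $Ay_0\in L^2(X)$ and $f+j\circ S_{y_0}$ is convex near $Ay_0$, then $j'(y_0)\in\mathcal P$.*

*Proof.* ad (i): We have $j(S_{y_0}(w))=\sup_{y\in y_0+C}\big(j(y)+\langle j'(y),S_{y_0}(w)-y\rangle\big)$.

ad (ii): The directional derivative at $Ay_0$ is $h\mapsto f'(Ay_0)h+\langle j'(y_0),S(h)\rangle$. It is convex on $L^2(X)$, which is dense in $V^*$. □

## 4 Hidden Minkowski operators

We now turn Theorem 2 into a condition on $A$ itself. This requires elliptic regularity in the following form.

**Assumption 4.** There is a bounded, positive function $\rho\in C^\infty(X^\circ)$ such that:

(i) $\rho C^\infty(X)\subseteq V$, and $\|y/\rho\|_{L^2}\le c\|y\|_V$ for all $y\in V$.

(ii) The map $Tu:=A^*(\rho u)$ is a bijection of $C^\infty(X)$.

(iii) There is $\sigma>0$ such that $\chi(A^*)^{-1}\chi:H^t(X)\to H^{t+\sigma}(X)$ is bounded for all $t\ge0$ and $\chi\in C_c^\infty(X^\circ)$.

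The graph of $T^{-1}$ is closed, so $T$ is a homeomorphism. By Hardy's inequality and elliptic regularity, the assumption holds for the following coercive operators.

- Strongly elliptic differential operators of order $2r$ with smooth coefficients on a smooth bounded domain. Here $V=H_0^r$, and $\rho=\operatorname{dist}(\cdot,\partial X)^r$ near the boundary.
- The operator $(-\Delta)^s$, $s>0$, on such a domain with zero exterior values. Here $\rho=\operatorname{dist}(\cdot,\partial X)^s$ near the boundary. By [Gru15, Theorem 4], the right-hand side lies in $C^\infty(X)$ exactly when the solution lies in $\rho C^\infty(X)$.
- Classical elliptic pseudodifferential operators of order $2s>0$ on a manifold without boundary. Here $V=H^s$ and $\rho=1$.

For $x\in X$ define
$$D_x:=\{f\in C^\infty(X):f\ge0,\ f(x)=0\}.$$

**Definition 5.** A linear map $L$ from $C^\infty(X)$ into the bounded functions on $X$ is of *Lévy type* if $\sup_X|Lf|\le c\|f\|_{C^k}$ for some $c$ and $k$, and
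$$Lf(x)\le0\qquad\text{for all }x\in X,\ f\in D_x.$$
The operator $A$ is *hidden Minkowski* if there are $L_1,L_2$ of Lévy type and $u\in C^\infty(X)$ with
$$L_1T=L_2,\qquad\min_Xu>0,\qquad\inf_XL_2u>0.$$

Operators of Lévy type correspond to matrices with non-positive off-diagonal entries. At interior points they are, up to sign and a zero-order term, generators of diffusions with jumps, and at boundary points they have Ventcel' form (cf. [BCP68]). We do not use this representation, and we require no regularity of $Lf(x)$ in $x$.

Our main result is the following.

**Theorem 6.** *Let Assumption 4 hold. Then $S$ is $K$-convex for some well-based cone $K$ if and only if $A$ is hidden Minkowski. More precisely, the following statements are equivalent for $p\in C^\infty(X)$.*

(i) *$p$ is an interior point of $\mathcal P\cap C^\infty(X)$ in $C^\infty(X)$.*

(ii) *$\min_XT^{-1}p>0$, and there are $L_1,L_2$ of Lévy type with $L_1T=L_2$ and $\inf_XL_1p>0$.*

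*In this case $S$ is convex with respect to the well-based cone*
$$K=\{y\in V:\langle p',y\rangle\ge0\text{ for all }p'\in C^\infty(X)\text{ with }L_1p'\ge0\}.\tag{3}$$

For the proof, fix for each $x$ a function $e_x\in D_x$ that is positive away from $x$. In local coordinates $z=(z',z_d)$ centered at $x$, let it equal $|z|^2$ if $x\in X^\circ$. If $x\in\partial X$ and $X$ is locally $\{z_d\ge0\}$, let it equal $z_d+|z'|^2$. By Taylor's formula, every $f\in D_x$ is bounded by a multiple of $e_x$. For small $t$, the volume of $\{e_x<t\}$ is comparable to $t^{d/2}$ in the first case and to $t^{(d+1)/2}$ in the second.

**Lemma 7.** *Let Assumption 4 hold, and let $u,\mu\in D_x$ with $u\ge\varepsilon e_x$ for some $\varepsilon>0$. Then $p_\delta:=T(u-\delta)+\mu\notin\mathcal P$ for all sufficiently small $\delta>0$.*

*Proof.* Put $E_\delta:=\{u<2\delta\}$ and $E_\delta':=\{u<\delta/2\}$. As $u$ is comparable to $e_x$, we have $|E_\delta|\to0$ and $|E'_\delta|\ge c|E_\delta|>0$ for small $\delta$. Since $\mu\le c'u$, the functions
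$$f_\delta:=\delta^{-1}|E_\delta|^{-1/2}\mu\mathbb 1_{E_\delta}$$
are bounded in $L^2(X)$. Their supports shrink to a point, so they tend weakly to zero. The embedding $L^2(X)\subseteq V^*$ is compact, whence $\|f_\delta\|_{V^*}\to0$.

Suppose that $p_\delta\in\mathcal P$. Put $q:=\rho(u-\delta)$, so that $p_\delta=A^*q+\mu$. Define $m_n:=0$ on $E_\delta$ and $m_n:=\min(\mu/q,n)$ on $X^\circ\setminus E_\delta$, where $q>0$. Then
$$g_n:=p_\delta-(A^*+m_n)q=\mu-m_nq$$
satisfies $0\le g_n\le\mu$, and $g_n\to\mu\mathbb 1_{E_\delta}$ in $L^2(X)$.

Let $z_n:=(A^*+m_n)^{-1}g_n$. By Theorem 2, $q+z_n=(A^*+m_n)^{-1}p_\delta\ge0$. Hence $z_n/\rho\ge\delta/2$ on $E'_\delta$. Assumption 4(i) and (1) give
$$\tfrac\delta2|E'_\delta|^{1/2}\le\|z_n/\rho\|_{L^2}\le c_0\|g_n\|_{V^*}\ \xrightarrow{n\to\infty}\ c_0\,\delta|E_\delta|^{1/2}\|f_\delta\|_{V^*},$$
with $c_0$ independent of $n$ and $\delta$. This is impossible for small $\delta$. □

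*Proof of Theorem 6.* *Step 1: (i) implies (ii).* Choose $k$ and $r>0$ such that
$$U:=\{p'\in C^\infty(X):\|p'-p\|_{C^k}<r\}\subseteq\mathcal P.$$
For small $\delta>0$ we have $p-\delta T1\in U$. Theorem 2 with $m=0$ then gives $T^{-1}p\ge\delta$.

Fix $x\in X$. We claim that $Z_x:=TD_x+D_x$ does not meet $U$. Suppose that $Tu+\mu\in U$ with $u,\mu\in D_x$. Since $U$ is open, there is $\varepsilon>0$ such that $T(u+\varepsilon e_x-\delta)+\mu\in U$ for all small $\delta$. This contradicts Lemma 7.

The set $Z_x$ is convex and invariant under non-negative multiples, and $U$ is open and convex. By the Hahn–Banach theorem there is a linear functional $\ell_x$ with $\ell_x\le0$ on $Z_x$ and $\ell_x>0$ on $U$. Normalize it by $\ell_x(p)=1$. Positivity on $U$ then gives $|\ell_x(f)|\le r^{-1}\|f\|_{C^k}$, uniformly in $x$. Define
$$L_1f(x):=\ell_x(f),\qquad L_2:=L_1T.$$
Both operators are of Lévy type, because $D_x$ and $TD_x$ lie in $Z_x$ and $T$ is continuous. Moreover, $L_1p=1$.

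*Step 2: (ii) implies $p\in\mathcal P$.* Let $0\le m\in C_c^\infty(X^\circ)$. For $t\in[0,1]$ put
$$q^t:=(A^*+tm)^{-1}p,\qquad u^t:=q^t/\rho,\qquad\mu^t:=tmq^t.$$
By (1), $q^t$ depends continuously on $t$ in $V$. Take $\chi\in C_c^\infty(X^\circ)$ with $\chi=1$ on the support of $m$. Then
$$\chi q^t=\chi\rho T^{-1}p-t\,\chi(A^*)^{-1}\chi\,(m\chi q^t).$$
Iterating Assumption 4(iii) bounds $\chi q^t$ in every Sobolev space, uniformly in $t$. By interpolation, $t\mapsto\mu^t$ is continuous in $C^\infty(X)$. The same is then true of $u^t=T^{-1}(p-\mu^t)$.

We have $\min u^0>0$. If $\min u^1\le0$, there is a $t$ with $\min u^t=0$, attained at some $x\in X$. Both $u^t$ and $\mu^t$ then belong to $D_x$, and
$$0<L_1p(x)=L_2u^t(x)+L_1\mu^t(x)\le0,$$
a contradiction. Hence $q^1\ge0$, and Theorem 2 gives $p\in\mathcal P$.

*Step 3: Conclusion.* For fixed $L_1,L_2$, the two strict inequalities in (ii) define an open set of functions $p$. So Step 2 proves (i).

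Now let $L_1p'\ge0$. If $T^{-1}p'$ had a negative value, then $u:=T^{-1}(p'+tp)$ would belong to some $D_x$ for a suitable $t>0$. This would give $0\ge L_2u(x)=L_1(p'+tp)(x)>0$. Hence $T^{-1}p'\ge0$, and $p'+tp$ satisfies (ii) for every $t>0$. As $\mathcal P$ is closed, $p'\in\mathcal P$. Thus $S$ is convex with respect to the cone (3), whose dual contains a neighborhood of $p$.

The first assertion of the theorem follows by writing $p=Tu$. □

### 4.1 Application to non-local operators

A simple instance with $L_1\ne I$ is a membrane enclosing a gas. On a smooth bounded domain let $V=H_0^1$ and
$$Ay=-\Delta y+\kappa\int_Xy\,dx,\qquad\kappa>0.$$
This operator is not T-monotone, since $\langle Ay^+,y^-\rangle>0$ whenever $y$ changes sign. Put $r_0:=(-\Delta)^{-1}1$ and $\theta:=(1+\kappa\int r_0)^{-1}$. Then $A^{-1}f=(-\Delta)^{-1}f-\kappa\theta r_0\int r_0f$, so Assumption 4 holds. The operators
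$$L_1f:=f-\kappa\theta\int_Xr_0f\,dx,\qquad L_2u:=-\Delta(\rho u)$$
are of Lévy type and satisfy $L_1T=L_2$. Furthermore $L_11=\theta$, and $T^{-1}1=\theta r_0/\rho$ is positive on $X$ by Hopf's lemma. So $A$ is hidden Minkowski for every $\kappa>0$.

The next result allows arbitrary lower-order terms.

**Proposition 8.** *Let $X$ have no boundary. Let $A$ be a coercive classical pseudodifferential operator of order $\alpha\in(0,2)$ whose principal symbol is a positive multiple of $|\xi|^\alpha$. Then $A+\lambda$ is hidden Minkowski for all sufficiently large $\lambda$.*

*Proof.* Off the diagonal, the kernel of $A^*$ equals
$$-c\operatorname{dist}(x,z)^{-d-\alpha}+O\big(\operatorname{dist}(x,z)^{1-d-\alpha}\big).$$
It is therefore bounded above by some $c_0$. Cutting off a function $f\in D_x$ in shrinking balls around $x$ approximates it in the Hölder spaces of order less than two. Hence $A^*f(x)\le c_0\int f$.

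Put $L_1f:=f-\frac1{2|X|}\int f$ and $L_2:=L_1(A^*+\lambda)$. Then $L_1$ is of Lévy type, and for $f\in D_x$,
$$L_2f(x)\le\int_X\Big(c_0-\frac{A1+\lambda}{2|X|}\Big)f\,dz.$$
For large $\lambda$ this is non-positive, and $L_21=\lambda/2+O(1)$ has a positive infimum. □

## 5 Translation-invariant operators

On $X=\mathbb T^d$ the restriction to well-based cones can be dropped. Let $A=a(D)$, i.e., $Ae^{ik\cdot x}=a(k)e^{ik\cdot x}$ for $k\in\mathbb Z^d$. We assume that, for some $\sigma,N>0$,
$$a(-k)=\overline{a(k)},\qquad|a(k)|\le c_0\operatorname{Re}a(k),\qquad c(1+|k|)^\sigma\le|a(k)|\le c'(1+|k|)^N.\tag{4}$$
Let $V$ be defined by $\|y\|_V^2=\sum_k\operatorname{Re}a(k)|\hat y(k)|^2$. Then Assumption 4 holds with $\rho=1$ and $T=A^*=a(-D)$.

A function $\psi:\mathbb Z^d\to\mathbb C$ is *negative definite* if $\psi(0)\ge0$, $\psi(-k)=\overline{\psi(k)}$, and $\sum_{j,l}c_j\bar c_l\psi(k_j-k_l)\le0$ for all finite families with $\sum_jc_j=0$. We use the following standard facts, see [BF75].

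- **(N1)** For $t>0$, $e^{-t\psi}$ is the Fourier transform of a non-negative measure of mass at most one. Consequently $\operatorname{Re}\psi\ge\psi(0)$, and every zero of $\psi$ is a period of $\psi$.
- **(N2)** $\psi(k)=Q(k)+o(|k|^2)$ with a real quadratic form $Q$.
- **(N3)** If $\psi$ is bounded, then $\psi=b-\hat\nu$ with a finite measure $\nu\ge0$ such that $\nu(\{0\})=0$, and a constant $b\ge\nu(\mathbb T^d)$.

Let $L=\psi(-D)$. The operators $P_t=e^{-tL}$ preserve positivity, and $(f-P_tf)/t\to Lf$ uniformly for smooth $f$. So $L$ is of Lévy type. Suppose that $f$ is smooth, $f\le0$ on a Borel set $B$, and $f\ge0$ outside $B$. Then $f^--P_tf^-\le-\mathbb 1_B(f-P_tf)$. Dividing by $t$ and letting $t\to0$ gives Kato's inequality
$$L(f^-)\le-\mathbb 1_BLf\qquad\text{in the sense of distributions.}\tag{5}$$

**Theorem 9.** *Let (4) hold. The following statements are equivalent.*

(i) *$S$ is $K$-convex for some cone $K\ne V$.*

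(ii) *The function $w\mapsto\int S(w)\,dx$ is convex.*

(iii) *There are negative definite functions $\psi_1\not\equiv0$ and $\psi_2$ with $a\psi_1=\psi_2$.*

*In (iii), $\psi_1(k)\neq0$ for all $k\ne0$. If also $\psi_1(0)>0$, then $A$ is hidden Minkowski and $v=\psi_1(D)^{-1}S(w)$ depends on $w$ in a pointwise a.e. convex way.*

In the last case, (VI) is the complementarity form of the Bellman equation
$$\min\{\psi_1(D)v,\ \psi_2(D)v-w\}=0.$$
Brezis and Evans [BE79] rewrote a Bellman equation for two elliptic operators as a VI. Here convexity leads back from the VI to such a pair of operators.

*Proof.* (i) ⇔ (ii). Under (i) there is $p\in\mathcal P\setminus\{0\}$. The cone $\mathcal P$ is translation invariant, so it contains the average of the translates of $p$. This average is the constant $(2\pi)^{-d}\langle p,1\rangle$. Theorem 2 gives $\langle p,1\rangle=a(0)\int(A^*)^{-1}p\,dx>0$, and so $1\in\mathcal P$. For the converse take $K=\{y:\int y\,dx\ge0\}$.

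(ii) ⇒ (iii). Consider the convex set
$$Z:=A^*D_0+D_0-[0,\infty)\cdot1\subseteq C^\infty(\mathbb T^d).$$
We first show that $1-A^*e_0\notin Z$. Otherwise $A^*(u+e_0)+\mu=1+b$ with $u,\mu\in D_0$ and $b\ge0$. For small $\delta$, the function $A^*(u+e_0-\delta)+\mu$ is then a positive constant. It thus belongs to $\mathcal P$, contrary to Lemma 7.

Next, $Z$ is not dense. The closed subspace $H:=\{f:f(0)=0,\ \nabla f(0)=0\}$ has finite codimension, and $e_0$ is an interior point of $D_0$ relative to $H$. If $Z$ were dense, it would contain a basis of a complement of $H$. Being closed under sums and positive multiples, it would then have an interior point. But a dense convex set with an interior point is the whole space, which we have excluded.

Hence there is a continuous linear functional $\ell\ne0$ with $\ell\le0$ on $Z$. Extend it to complex functions and put
$$\psi_1(k):=\ell(e^{-ik\cdot x}),\qquad\psi_2(k):=\ell(A^*e^{-ik\cdot x})=a(k)\psi_1(k).$$
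Then $\psi_1\not\equiv0$, and $\ell(1)\ge0$ gives $\psi_1(0),\psi_2(0)\ge0$. If $\sum c_j=0$, then $|\sum_jc_je^{-ik_j\cdot x}|^2\in D_0$. Applying $\ell$ and $\ell\circ A^*$ to this function shows that $\psi_1$ and $\psi_2$ are negative definite.

(iii) ⇒ (ii). Suppose that $\psi_1(k_0)=0$ with $k_0\ne0$. By (N1), $k_0$ is a period of both $\psi_1$ and $\psi_2$. For $k$ with $\psi_1(k)\ne0$, the value $a(k+nk_0)$ is then independent of $n$, contradicting (4). So $\psi_1(k)\ne0$ for $k\ne0$. Put $L_j:=\psi_j(-D)$, so that $L_1A^*=L_2$.

If $\psi_1(0)>0$, Theorem 6 applies with $p=1$. It also gives $L_1^{-1}\varphi\in\mathcal P$ for all smooth $\varphi\ge0$. Since $\langle L_1^{-1}\varphi,S(w)\rangle=\int\varphi v\,dx$, the last assertion follows.

Now let $\psi_1(0)=0$, so that $\psi_2(0)=0$. Let $m\ge0$ be smooth. The function $q:=(A^*+m)^{-1}1$ is smooth and satisfies $L_2q+L_1(mq)=0$. Applying (5) to $q$ and to $mq$ with $B=\{q<0\}$ gives
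$$L_2(q^-)+L_1(mq^-)\le0.$$
The left-hand side has mean zero and therefore vanishes. As $\psi_1(k)\ne0$ for $k\ne0$, the distribution $(A^*+m)q^-$ is a constant $b$. Thus $q^-=(A^*)^{-1}(b-mq^-)\in V$, and uniqueness gives $q^-=bq$. If $q^-\ne0$, then $b=-1$ and $q\le0$. This contradicts $\int(a(0)+m)q\,dx=(2\pi)^d$. So $q\ge0$, and Theorem 2 gives (ii). □

### 5.1 Application to the classical maximum principle

By the theorem of Beurling and Deny [BD59], the complete maximum principle for a symmetric convolution kernel corresponds to $a$ being negative definite. The condition in Theorem 9 corresponds to the weaker principle of Frostman. That principle has an extensive literature, notably by Itô (see, e.g., [Itô77]). We include the next statement for its link with convexity and claim no priority for its potential-theoretic content.

**Corollary 10.** *Let $a$ be real and satisfy (4), and let $A^{-1}f=g*f$ with $0\le g\in L^1(\mathbb T^d)$. The statements of Theorem 9 hold if and only if, for every continuous $f\ge0$,*
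$$g*f\le1\text{ on }\operatorname{supp}f\quad\Longrightarrow\quad g*f\le1\text{ on }\mathbb T^d.\tag{6}$$

*Proof.* Assume (6) and let $m\ge0$ be smooth. Let $q$ solve the strongly monotone equation $Aq+mq^+=a(0)$. Then $q=1-g*f$ with $f:=mq^+$. It follows that $q\le1$, that $f$ is bounded, and hence that $q$ and $f$ are continuous. Since $q\ge0$ on $\operatorname{supp}f$, (6) gives $q\ge0$ everywhere. Thus $(A+m)^{-1}1=q/a(0)\ge0$, and $1\in\mathcal P$.

Conversely, assume Theorem 9(iii), and let $f\not\equiv0$ satisfy the premise of (6). As $g*f$ is uniformly continuous, we may assume that $f$ is smooth, after mollifying it and multiplying by a factor close to one. Put $z:=1-g*f$ and $B:=\{z<0\}$. The function $f$ vanishes on $B$, so (5) gives
$$L_2(z^-)\le\mathbb 1_B\big(L_1f-\psi_2(0)\big)\le0.$$
The left-hand side has non-negative mean and therefore vanishes. So $z^-$ is constant, and it is zero on $\operatorname{supp}f$. □

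### 5.2 Application to operators of higher order

The quotient structure restricts the order and the principal symbol.

**Corollary 11.** *Let (4) hold, and let $a(k)=a_0(k)+o(|k|^\alpha)$. Here $a_0$ is continuous, positively homogeneous of degree $\alpha>0$, and non-zero away from the origin. If $\mathcal P\ne\{0\}$, then $\alpha\le2$. If in addition $\alpha=2$, then $a_0$ is a real quadratic form.*

*Proof.* Let $\alpha\ge2$ and take $\psi_1,\psi_2$ from Theorem 9. Applying (N2) to $\psi_2$ gives $\psi_1(k)=R(k)+o(1)$, where $R=0$ if $\alpha>2$ and $R=Q/a_0$ if $\alpha=2$. In particular, $\psi_1=b-\hat\nu$ as in (N3).

Fix $\xi\in\mathbb Z^d\setminus\{0\}$ and average over the cubes $n^2\xi+\{-n,\dots,n\}^d$. The averages of $R$ tend to $R(\xi)$. As in Wiener's lemma, those of $\hat\nu$ tend to zero by dominated convergence, because $\nu(\{0\})=0$. Hence $R\equiv b$. If $b=0$, then $\nu=0$ and $\psi_1\equiv0$. So $b>0$, which forces $\alpha=2$ and $a_0=Q/b$. □

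These restrictions carry over to domains and variable coefficients. Let $X^\circ=\Omega\subseteq\mathbb R^d$. Let $a_0(x,\xi)$ be continuous on $\Omega\times\mathbb R^d$ and positively homogeneous of degree $\alpha>0$ in $\xi$, with $\operatorname{Re}a_0>0$ for $\xi\ne0$. We say that $A$ has *principal symbol* $a_0$ if
$$\varepsilon^\alpha A(\varphi e^{ik\cdot x/\varepsilon})-a_0(x,k)\varphi e^{ik\cdot x/\varepsilon}\to0\quad\text{in }L^2(\Omega)\text{ as }\varepsilon\searrow0\tag{7}$$
for all $\varphi\in C_c^\infty(\Omega)$ and $k\in\mathbb Z^d$. Strongly elliptic differential operators with smooth coefficients and the operators $(-\Delta)^s$ have this property.

**Theorem 12.** *Let $A$ have principal symbol $a_0$. Let $p\in\mathcal P\cap L^2(\Omega)$ and $x_0\in\Omega\cap\operatorname{supp}p$. Then the symbol $1+a_0(x_0,\cdot)$ satisfies the statements of Theorem 9. In particular, $\mathcal P\cap L^2(\Omega)=\{0\}$ if $\alpha>2$.*

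*Proof.* Let $0\le m\in C^\infty(\mathbb T^d)$, and let $q^\varepsilon\in V$ solve
$$\varepsilon^\alpha A^*q^\varepsilon+\big(1+m(x/\varepsilon)\big)q^\varepsilon=p.$$
Theorem 2 gives $q^\varepsilon\ge0$, and testing with $q^\varepsilon$ gives $\|q^\varepsilon\|_{L^2}\le\|p\|_{L^2}$. Bounded sequences in $L^2$ have two-scale convergent subsequences [All92]. Let $0\le q\in L^2(\Omega\times\mathbb T^d)$ be such a limit. Testing with $\varphi e^{ik\cdot x/\varepsilon}$ and using (7), we obtain for a.e. $x$ and all $k$
$$(2\pi)^{-d}\int_{\mathbb T^d}q(x,\theta)\big(1+a_0(x,k)+m(\theta)\big)e^{ik\cdot\theta}\,d\theta=p(x)\,\delta_{k,0}.$$
Let $A_x$ be the operator on the torus with symbol $1+a_0(x,\cdot)$. The identity says that $(A_x^*+m)q(x,\cdot)=p(x)$. Since $mq(x,\cdot)\in L^2$, the function $q(x,\cdot)$ lies in $H^\alpha(\mathbb T^d)$. Hence
$$q(x,\cdot)=p(x)r_x,\qquad r_x:=(A_x^*+m)^{-1}1.$$
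For a.e. $x$ with $p(x)\ne0$, the function $r_x$ therefore has one sign. As $\int(1+m)r_x\,d\theta>0$, it is non-negative.

The operators $A_x$ depend continuously on $x$ in $\mathcal L(H^{\alpha/2},H^{-\alpha/2})$. Letting $x\to x_0$ gives $r_{x_0}\ge0$. Since $m$ was arbitrary, Theorem 2 shows that $1$ is a convex observation for $A_{x_0}$. The last claim follows from Corollary 11. □

**Corollary 13.** *Let $A$ have a principal symbol of order $\alpha>2$, e.g., $A=\Delta^2$ on $H_0^2(\Omega)$. Let $y_0\in V$ satisfy $Ay_0\in L^2(\Omega)$. For every $y_d\in L^2(\Omega)\setminus\{y_0\}$ and every $\beta\ge0$, the functional*
$$u\mapsto\tfrac12\|S_{y_0}(u)-y_d\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2$$
*is not convex on $L^2(\Omega)$.*

*Proof.* Otherwise Corollary 3(ii) gives $0\ne y_0-y_d\in\mathcal P\cap L^2(\Omega)$. □

## 6 Contact problems in linear elasticity

Systems and boundary constraints reduce to (VI) by a Schur complement. Let $B$ be a bounded, coercive operator on a Hilbert space $W$, and let $\tau:W\to V$ be bounded and surjective. Let $z$ solve the VI for $B$ with load $f$ and constraint $\tau z\ge0$. Then $Bz=f+\tau^*\lambda$ with $\lambda\in C^+$ and $\langle\lambda,\tau z\rangle=0$. It follows that $\tau z=S(w)$ for
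$$A=(\tau B^{-1}\tau^*)^{-1},\qquad w=A\tau B^{-1}f.$$
The map $f\mapsto w$ is linear and onto. So $f\mapsto\tau z$ has the same convexity properties as $S$.

### 6.1 Obstacles in the interior and on the boundary

Let $Bz=z-\Delta z-\gamma\nabla\operatorname{div}z$ on $H^1(\mathbb T^d;\mathbb R^d)$ with $d\ge2$ and $\gamma>0$, and let $\tau z=z_1$. The reduced symbol has the principal part
$$a_0(\xi)=\frac{|\xi|^4}{|\xi|^2-\frac{\gamma}{1+\gamma}\xi_1^2}.$$
This is not a quadratic form, since the denominator does not divide $|\xi|^4$. By Corollary 11, $S$ is not $K$-convex for any cone $K\ne V$.

Contact at the boundary behaves differently. Consider a smooth, homogeneous, isotropic body that is in frictionless contact along one boundary component $X$ and clamped along the remaining, non-empty part of its boundary. Let $\tau z$ be the inward normal displacement on $X$. The reduced operator is a classical pseudodifferential operator of order one. Its principal symbol is the half-space symbol $E'|\xi|/2$. Here $E'=E/(1-\nu^2)$, with Young's modulus $E>0$ and Poisson's ratio $\nu\in(-1,\frac12)$. By Proposition 8 and Theorem 6, the problem is convex with respect to an order cone as soon as $X$ is held by sufficiently stiff normal springs.

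### 6.2 Application to an elastic layer

For the following configuration no springs are needed. Let the homogeneous, isotropic layer $\mathbb T^2\times(0,h)$ have zero normal displacement and zero shear stress on its lower face. Let its upper face be in frictionless unilateral contact. Horizontal translations are factored out.

Each Fourier mode $k\ne0$ is a plane strain problem with an Airy function of the form $(c_1\cosh(|k|x_3)+c_2x_3\sinh(|k|x_3))\cos(k\cdot x)$. It yields the classical symbol (cf. [VAB74])
$$a(k)=\frac{E'}{2h}\,G(h|k|),\qquad G(t):=t\coth t+\frac{t^2}{\sinh^2t}.\tag{8}$$
The mode $k=0$ is uniaxial strain, with $a(0)=\frac{E'}h\frac{(1-\nu)^2}{1-2\nu}\ge\frac{E'}h$. Condition (4) holds, and $V=H^{1/2}(\mathbb T^2)$.

**Theorem 14.** *Let $S$ be the solution operator for this layer. For every $h>0$ and $\nu\in(-1,\frac12)$ there is $\varepsilon>0$ such that*
$$w\mapsto\big(\varepsilon+\tanh^2(h|D|)\big)^{-1}S(w)$$
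*is pointwise a.e. convex. The integral $\int S(w)\,dx$ is convex in $w$, and $S(w)$ is the unique solution of the linear program*
$$\text{minimize }\int_{\mathbb T^2}y\,dx\quad\text{subject to }y\in C,\ Ay-w\in C^+.$$
*For sufficiently small $h$, the operator $S$ itself is neither pointwise convex nor pointwise isotone.*

The proof uses the following identity, which is established in the appendix.

**Lemma 15.** *There is a continuous, radial function $n>0$ on $\mathbb R^3\setminus\{0\}$ with $\int\min(1,|z|^2)n(z)\,dz<\infty$ such that*
$$\Psi(\xi):=G(|\xi|)\tanh^2|\xi|=\int_{\mathbb R^3}(1-\cos\xi\cdot z)\,n(z)\,dz\qquad\text{for all }\xi\in\mathbb R^3.$$

*Proof of Theorem 14.* Normalize $E'=2h$ and write $t=h|k|$. The function $b^2/(b^2+|\xi|^2)$ is the Fourier transform of a probability measure for every $b>0$. With $b_j:=(j-\frac12)\pi$ we have
$$\tanh^2t=1-\prod_{j\ge1}\Big(\frac{b_j^2}{b_j^2+t^2}\Big)^2,\qquad t\coth t=1+\sum_{j\ge1}\frac{2t^2}{t^2+j^2\pi^2}.$$
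Both are therefore negative definite functions of $k$. Identify $k$ with $(k,0)\in\mathbb R^3$ and put
$$\psi_1(k):=\varepsilon+\tanh^2t,\qquad\psi_2(k):=a(k)\psi_1(k)=\varepsilon a(k)+\Psi(hk).$$

Let $f\in D_0$. By Lemma 15,
$$\Psi(hD)f(0)=-\int_{\mathbb R^3}f(hz_1,hz_2)\,n(z)\,dz\le-c\int_{\mathbb T^2}f\,dx.$$
The inequality holds because $n$ has a positive lower bound on $[0,2\pi/h]^2\times[1,2]$. The sequence $a(k)-t\coth t$ decreases rapidly, so it is the symbol of a convolution with a bounded function. Hence $Af(0)\le c_0\int f\,dx$.

For $\varepsilon\le c/c_0$ we obtain $\psi_2(D)f(0)\le0$ for all $f\in D_0$. As in the proof of Theorem 9, this shows that $\psi_2$ is negative definite. Theorem 9 now gives both convexity assertions.

By Theorem 6, the constant $1$ is an interior point of $\mathcal P\cap C^\infty$. If $y\in F(w)$, Theorem 2 gives $\langle p,y-S(w)\rangle\ge0$ for all smooth $p$ near $1$. Equality at $p=1$ thus forces $y=S(w)$. This proves the assertion on the linear program.

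Finally, suppose that $S$ is pointwise convex. By the remark after Theorem 2, this is equivalent to pointwise isotonicity. Theorem 2 shows that $(A+\lambda)^{-1}$ preserves positivity for all $\lambda>0$. For $f=(1-\cos x_1)^2\in D_0$ it follows that
$$Af(0)=\lim_{\lambda\to\infty}\lambda\big(f-\lambda(A+\lambda)^{-1}f\big)(0)\le0.$$
On the other hand, $a(0)\ge2$ and $G(t)=2+\frac2{45}t^4+O(t^6)$. Hence
$$Af(0)=\tfrac12\big(3a(0)-4G(h)+G(2h)\big)\ge\tfrac4{15}h^4+O(h^6),$$
which is positive for small $h$. □

By Corollary 3, optimal control problems for the layer are convex whenever the control cost is convex and the state cost is a differentiable, convex and isotone function of $(\varepsilon+\tanh^2(h|D|))^{-1}y$. The subdifferential calculus of [HS21, Section 5] applies to them with the corresponding cone.

## 7 Conclusion

For linear obstacle problems, a comparison principle is sufficient for cone-convexity of the solution operator, but it is not necessary. The exact condition is that the operator be a quotient of two operators that each obey a maximum principle. We proved this for well-based cones under Assumption 4, and for all cones other than the whole space for the multipliers (4). The condition holds for an elastic layer and fails for clamped plates.

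Two questions are not settled here. We do not know whether $L_1$ and $L_2$ in Theorem 6 can be chosen to depend continuously on $x$. We also have no corresponding characterization for non-linear operators $A$.

## A Appendix

*Proof of Lemma 15.* Let $t=|\xi|$ and $b_j=(j-\frac12)\pi$. In $\mathbb R^3$ we have
$$t\tanh t=\sum_{j\ge1}\frac{2t^2}{t^2+b_j^2},\qquad\frac{t^2}{t^2+b^2}=\int(1-\cos\xi\cdot z)\frac{b^2e^{-b|z|}}{4\pi|z|}\,dz.$$
Differentiating $\sum_je^{-b_jr}=1/(2\sinh(\pi r/2))$ twice and summing gives
$$t\tanh t=\int(1-\cos\xi\cdot z)\frac{N(|z|)}{|z|^3}\,dz,\qquad N(r):=\frac{s^2(2+\sinh^2s)}{4\pi\sinh^3s},\quad s=\frac{\pi r}2.$$
Replacing $\xi$ by $\lambda\xi$ amounts to replacing $N(|z|)$ by $N(|z|/\lambda)$. The derivative $N'(r)$ is $O(r^{-2})$ at zero and decays exponentially at infinity. We may therefore differentiate under the integral at $\lambda=1$. Since
$$t\frac{d}{dt}(t\tanh t)=t\tanh t+\frac{t^2}{\cosh^2t}=G(t)\tanh^2t,$$
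we obtain the asserted formula with $n(z)=-N'(|z|)/|z|^2$.

It remains to show that $N'<0$. We compute
$$-\frac{d}{ds}\log N=\frac{s\cosh s\,(6+\sinh^2s)-2\sinh s\,(2+\sinh^2s)}{s\sinh s\,(2+\sinh^2s)}.$$
The numerator equals
$$\frac s4(23\cosh s+\cosh3s)-\frac12(5\sinh s+\sinh3s)=\sum_{j\ge0}\frac{46j+13+(2j-5)9^j}{4}\,\frac{s^{2j+1}}{(2j+1)!}.$$
The first factor in the sum equals $2$, $8$ and $6$ for $j=0,1,2$, and it is clearly positive for $j\ge3$. □

## References

[ADH20] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. *ESAIM Control Optim. Calc. Var.*, 26:64, 2020.

[All92] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23(6):1482–1518, 1992.

[BCP68] J.-M. Bony, Ph. Courrège, and P. Priouret. Semi-groupes de Feller sur une variété à bord compacte et problèmes aux limites intégro-différentiels du second ordre donnant lieu au principe du maximum. *Ann. Inst. Fourier*, 18(2):369–521, 1968.

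[BD59] A. Beurling and J. Deny. Dirichlet spaces. *Proc. Nat. Acad. Sci. USA*, 45:208–215, 1959.

[BD89] J.M. Borwein and M.A.H. Dempster. The linear order complementarity problem. *Math. Oper. Res.*, 14(3):534–558, 1989.

[BE79] H. Brezis and L.C. Evans. A variational inequality approach to the Bellman–Dirichlet equation for two elliptic operators. *Arch. Rational Mech. Anal.*, 71:1–13, 1979.

[BF75] C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.

[CH22] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields*, 12, 2022. arXiv:2007.08250.

[CP78] R.W. Cottle and J.-S. Pang. On solving linear complementarity problems as linear programs. *Math. Programming Stud.*, 7:88–107, 1978.

[CW21] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization*, 70, 2021. arXiv:1906.09065.

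[CW23] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. *SIAM J. Control Optim.*, 61, 2023. arXiv:2112.12018.

[Gru15] G. Grubb. Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators. *Adv. Math.*, 268:478–528, 2015.

[HS21] M. Hintermüller and S.-M. Stengl. On the convexity of optimal control problems involving non-linear PDEs or VIs and applications to Nash games (changed title: Vector-valued convexity of solution operators with application to optimal control problems). WIAS Preprint 2759, 2020, revised 2021.

[Itô77] M. Itô. Sur les noyaux de Frostman-Kunugui et les noyaux de Dirichlet. *Ann. Inst. Fourier*, 27(3):45–95, 1977.

[Man76] O.L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Math. Programming*, 10:263–270, 1976.

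[ML89] W.D. Morris, Jr. and J. Lawrence. Geometric properties of hidden Minkowski matrices. *SIAM J. Matrix Anal. Appl.*, 10(2):229–232, 1989.

[Ném12] S.Z. Németh. A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces. arXiv:1212.5438, 2012.

[PC85] J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Stud.*, 25:13–27, 1985.

[Rid81] R.C. Riddell. Equivalence of nonlinear complementarity problems and least element problems in Banach lattices. *Math. Oper. Res.*, 6(3):462–474, 1981.

[VAB74] I.I. Vorovich, V.M. Aleksandrov, and V.A. Babeshko. *Nonclassical Mixed Problems of Elasticity Theory* (in Russian). Nauka, 1974.
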